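# WHICH ESTIMATORS CAN BE IMPROVED AS THE LASSO IMPROVES LEAST SQUARES?

Claude

*Autonomous unpublished manuscript*

## Summary

The Lasso path leaves the least squares estimator at bounded speed, and its prediction error starts to fall whatever the true coefficients are (Rosset & Zhu, 2004). This paper asks which other estimators in the normal linear model are the starting point of such a path. Every estimator that is not generalized Bayes qualifies. A Lipschitz generalized Bayes estimator qualifies exactly when its marginal density has a positive minimum cut between the unit ball and infinity. If the speed need only have a finite second moment, a different criterion applies, and many proper Bayes estimators qualify. Ridge regression does so exactly when its penalty is smaller than the largest eigenvalue of $X^{\mathsf T}X$.

*Key words:* admissibility; generalized Bayes estimator; lasso; minimum cut; prediction error; ridge regression.

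## 1. Introduction

The Lasso (Tibshirani, 1996) produces a path of estimators

$$\hat\beta(\gamma)=\arg\min_b\ \|y-Xb\|^2+\gamma\|b\|_1 ,$$

which starts at the least squares estimator $\hat\beta$. Huang (2003) asserted, and Rosset & Zhu (2004) proved, that its mean squared prediction error is below that of $\hat\beta$ throughout some interval $0<\gamma\le\gamma_0$. Hoerl & Kennard (1970) had given a result of the same kind for ridge regression.

Rosset & Zhu establish two facts about the path. First, $\|\hat\beta(\gamma)-\hat\beta\|$ is at most a constant times $\gamma$, uniformly over samples (see the proof of their Lemma 2). Second, for every true $\beta$ the prediction error has a negative right derivative at $\gamma=0$. The derivative is the same as along the straight line $\tilde\beta(\gamma)=\hat\beta-\tfrac12\gamma(X^{\mathsf T}X)^{-1}\operatorname{sign}(\hat\beta)$. We ask how much of this depends on the starting point:

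*Which estimators are the start of a path, not depending on $\beta$, that has these two properties?*

Huang (2003) considered unbiased starting points and inferred that they are inadmissible. However, $\gamma_0$ depends on $\beta$, and least squares is admissible with one or two predictors (Stein, 1956). So the characterization of admissibility by Brown (1971) does not answer the question.

The closest earlier work concerns betting. A direction of descent turns out to be a bet against the estimator that wins on average at every parameter value. This is a strict form of the 'semirelevant' betting procedures of Robinson (1979), who built on Buehler (1959) and Pierce (1973). That literature supplies a condition on each side: a proper Bayes estimator allows no bounded winning bet, and an estimator that allows no winning bet is admissible. We know of no earlier exact criterion, and we give one for bounded bets and one for bets with finite second moments. Both criteria need a side condition in one direction, and Section 2.5 shows that neither side condition can be dropped.

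We assume that $X$ is a fixed $n\times p$ matrix of rank $p$, and that $y$ and $y_{\rm new}$ are independent $N(X\beta,\sigma^2I)$ vectors with $\sigma$ known. Put

$$Z=(X^{\mathsf T}X)^{1/2}\hat\beta/\sigma,\qquad \theta=(X^{\mathsf T}X)^{1/2}\beta/\sigma .$$

Then $Z$ is sufficient and has the $N(\theta,I_p)$ density $\phi_\theta$. An estimator $\delta(Z)$ of $\theta$ has prediction error $\sigma^2(n+R(\theta,\delta))$, where $R(\theta,\delta)=\mathrm E_\theta\|\delta-\theta\|^2$. All estimators are assumed to have finite risk at every $\theta$. We write $\langle x\rangle=1+\|x\|$, and $C$ denotes a constant that may change from line to line.

## 2. Results

### 2.1. The two criteria

An *envelope* is a measurable function $M(z)>0$ with $\mathrm E_\theta(M^2)<\infty$ for all $\theta$. We call $\delta$ *$M$-improvable* if there are estimators $\delta_\gamma$, $\gamma>0$, such that

$$\|\delta_\gamma(z)-\delta(z)\|\le\gamma M(z)\quad\text{and}\quad \lim_{\gamma\searrow0}\frac{R(\theta,\delta_\gamma)-R(\theta,\delta)}{\gamma}<0\quad\text{for every }\theta .$$

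We call $\delta$ *improvable* if this holds for some envelope. Constant factors in $M$ are immaterial. The result of Rosset & Zhu says that $\delta(z)=z$ is improvable with $M=1$. The ridge path has $M=\langle z\rangle$.

An estimator is *generalized Bayes* if there is a non-zero measure $\pi$, with marginal density $m(z)=\int\phi_\theta(z)\,\pi(d\theta)$ finite everywhere, such that almost everywhere

$$\delta(z)=\mathrm E(\theta\mid z)=z+\nabla\log m(z).$$

We then always use this smooth version of $\delta$. It is the gradient of the convex function $\log m(z)+\frac12\|z\|^2$.

For a positive continuous function $w$, define

$$\operatorname{cut}(w)=\inf\Big\{\int\|\nabla u\|\,w\,dz:\ u\in C_c^1(\mathbb R^p),\ u\ge0,\ u\ge1\text{ on the unit ball}\Big\}.$$

By the co-area formula, this is the least $w$-weighted area of a surface separating the unit ball from infinity (compare Strang, 1983). If $w$ depends only on $r=\|z\|$, integration along rays shows that $\operatorname{cut}(w)$ is a constant multiple of $\inf_{r\ge1}r^{p-1}w(r)$.

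**Theorem 1.** *Suppose that $\log M$ is Lipschitz.*

*(a) If $\delta$ is not $M$-improvable, then $\delta$ is generalized Bayes and $\operatorname{cut}(Mm)=0$.*

*(b) Conversely, let $\delta$ be generalized Bayes with $\operatorname{cut}(Mm)=0$. If $\delta$ is Lipschitz or has bounded risk, then it is not $M$-improvable.*

In particular, only generalized Bayes estimators can fail to be improvable. The second theorem says which of them do.

**Theorem 2.** *Let $\delta$ be generalized Bayes, and put $h(z)=\log m(z)+\frac14\|z\|^2$. Then $\delta$ is improvable if there is a continuous curve $z(t)$, $t\ge0$, such that*

$$h(z(t))/\langle z(t)\rangle\to\infty\quad\text{as }t\to\infty. \tag{1}$$

*If $\|\delta(z)\|\le e^{C\langle z\rangle}$ for some $C$, this condition is also necessary.*

Since $h$ is continuous, a curve satisfying (1) tends to infinity.

### 2.2. Examples

*Variable selection.* Generalized Bayes estimators are real analytic. Hence any estimator that sets some coefficient to zero with probability strictly between 0 and 1 is improvable with $M=1$. This includes the Lasso at every fixed $\gamma>0$.

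*Power priors.* Let $\pi(d\theta)=\langle\theta\rangle^{-\alpha}d\theta$ with $\alpha\ge0$. The logarithm of this density is Lipschitz, so $\delta(z)-z$ is bounded and $m$ lies between two constant multiples of $\langle z\rangle^{-\alpha}$. For radial $m$ and bounded risk, Brown (1971) shows that admissibility is equivalent to $\int_1^\infty r^{1-p}m(r)^{-1}dr=\infty$. Together with Theorems 1 and 2 this gives the following.

| Property of $\delta$ | Holds exactly when |
|---|---|
| inadmissible | $\alpha<p-2$ |
| improvable at Lasso speed, $M=1$ | $\alpha\le p-1$ |
| improvable at ridge speed, $M=\langle z\rangle$ | $\alpha\le p$ |
| improvable | always |

The prior is proper when $\alpha>p$. So the boundary for Rosset & Zhu's property lies halfway between the boundaries for admissibility and for propriety.

*Ridge regression.* With penalty $\kappa>0$ we have $\delta(z)=Az$. The eigenvalues of $A$ are $d_j/(d_j+\kappa)$, where the $d_j$ are those of $X^{\mathsf T}X$. Up to a constant, $h(z)=\frac14z^{\mathsf T}(2A-I)z$. By Theorem 2, *ridge regression is improvable if and only if $\kappa<\max_jd_j$.* For $p=1$ and $\delta(z)=az$ with $\frac12<a\le1$, integration by parts shows that the path

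$$\delta_\gamma(z)=az-\gamma\operatorname{sign}(z)\,e^{(1-a)z^2/2}$$

has risk derivative $-4\phi_\theta(0)$ at $\gamma=0$. When $a=1$ this is the line $\tilde\beta(\gamma)$, up to scaling.

### 2.3. Proof of the first criterion

For a vector field $g$ with finite second moments, define

$$D_\theta(g)=\mathrm E_\theta\big(g(Z)^{\mathsf T}(\delta(Z)-\theta)\big).$$

This is continuous in $\theta$, because the Laplace transforms involved are finite everywhere. Our first lemma reduces paths to straight lines.

**Lemma 1.** *For any envelope $M$, the estimator $\delta$ is $M$-improvable if and only if there is a field $g$ with*

$$\|g\|\le M\quad\text{and}\quad D_\theta(g)>0\quad\text{for all }\theta. \tag{2}$$

**Proof.** We have

$$R(\theta,\delta-\gamma g)-R(\theta,\delta)=-2\gamma D_\theta(g)+\gamma^2\,\mathrm E_\theta\|g\|^2, \tag{3}$$

so (2) is sufficient. Conversely, given a path, put $g_\gamma=(\delta-\delta_\gamma)/\gamma$. Along some sequence $\gamma\to0$, the bounded fields $g_\gamma/M$ converge weak-$*$ in $L^\infty$ to a field $g/M$ with $\|g\|\le M$. The function $f_\theta=M(\delta-\theta)\phi_\theta$ is integrable by the Cauchy–Schwarz inequality, so $D_\theta(g_\gamma)\to D_\theta(g)$ for every $\theta$. By (3), the right derivative of the risk equals $-2D_\theta(g)$. ∎

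Equation (3) also shows that a straight path beats $\delta$ on some interval $(0,\gamma_0(\theta)]$ exactly when $D_\theta(g)>0$.

**Proof of Theorem 1(a).** Suppose that (2) has no solution. The next lemma is an $L^1$ counterpart of the admissibility condition of Stein (1955).

**Lemma 2.** *There are a point $\theta_0$ and finitely supported measures $\pi_k$ with $\pi_k(\{\theta_0\})\ge1$, whose marginal densities $m_k$ and Bayes estimators $\delta_k$ satisfy*

$$\int\|\delta-\delta_k\|\,m_kM\,dz\to0. \tag{4}$$

**Proof.** Let $\mathcal K$ be the closed convex cone generated by the $f_\theta$ in $L^1(\mathbb R^p;\mathbb R^p)$. If $-f_{\theta_0}\notin\mathcal K$, the Hahn–Banach theorem gives a field $v$ with $\|v\|\le1$ such that $D_\theta(Mv)\ge0$ for all $\theta$ and $D_{\theta_0}(Mv)>0$. The strict inequality persists in a neighbourhood of $\theta_0$.

If this happened for every $\theta_0$, countably many of these neighbourhoods would cover $\mathbb R^p$. With $v_1,v_2,\dots$ the corresponding fields, $g=M\sum_i2^{-i}v_i$ would satisfy (2). Hence some $-f_{\theta_0}$ is a limit of finite non-negative combinations of the $f_\theta$. Adding $f_{\theta_0}$ to these combinations gives measures $\pi_k$ for which $\int f_\theta\,\pi_k(d\theta)=Mm_k(\delta-\delta_k)$ tends to zero in $L^1$. ∎

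We pass to the limit by the standard compactness argument (Sacks, 1963; Brown, 1971). If $G$ is the gradient of a convex function, then $(G(x)-b)^{\mathsf T}\xi\le(G(x+\xi)-b)^{\mathsf T}\xi$ for all $x,\xi,b$. Integrating over the half of the unit ball where the left side is positive gives

$$\|G(x)-b\|\le C\int_{\|\xi\|\le1}\|G(x+\xi)-b\|\,d\xi. \tag{5}$$

Since $m_k\ge\phi_{\theta_0}$, (4) implies that $\delta_k\to\delta$ locally in $L^1$. By (5), the $\delta_k$ are uniformly bounded on compact sets.

Let $\nu_k$ be the probability measure proportional to $e^{-\|\theta\|^2/2}\pi_k$. Its cumulant generating function vanishes at $0$ and has gradient $\delta_k$. The moment generating functions of the $\nu_k$ are therefore uniformly bounded on compact sets. It follows that a subsequence converges weakly to a probability measure $\nu$, with pointwise convergence of the moment generating functions and their gradients. Thus $\delta$ is generalized Bayes for $\pi=e^{\|\theta\|^2/2}\nu$.

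Now put $u_k=m_k/m$. Then $\nabla u_k=u_k(\delta_k-\delta)$, so (4) says that $\int\|\nabla u_k\|Mm\to0$. On the unit ball, $u_k\ge\phi_{\theta_0}/m\ge c$ for some $c>0$ independent of $k$. Multiply $u_k$ by a smooth compactly supported cut-off, with values in $[0,1]$, that equals 1 on the unit ball and has gradient at most $\epsilon$. This increases the integral by at most $\epsilon\int m_kM$, and $\int m_kM<\infty$. Letting $\epsilon\to0$ and then $k\to\infty$ gives $\operatorname{cut}(Mm)=0$, which proves part (a).

**Proof of Theorem 1(b).** Put $a=\nabla\log m=\delta-z$. If the risk is bounded, then (5) with $b=x$ shows that $a$ is bounded. In that case

$$\mathrm E\big(e^{v^{\mathsf T}(\theta-z)}\mid z\big)=e^{\|v\|^2/2}\,m(z+v)/m(z)$$

is bounded for $\|v\|\le1$. The posterior covariance matrix, which is the Jacobian of $\delta$, is then bounded too. So under either hypothesis $a$ has a Lipschitz constant $K\ge1$.

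We assume that $g$ satisfies (2) and show that $\operatorname{cut}(Mm)>0$. For $u\in C_c^1$, let $\bar u(\theta)$ be the Lebesgue average of $u$ over the ball $B(\theta,r)$. Here $r\ge2c_0$ is fixed, $c_0=p+\ell+2$, and $\ell$ is the Lipschitz constant of $\log M$. We need two lemmas.

**Lemma 3.** *There is a constant $C$, independent of $u$ and $\theta$, such that*

$$\mathrm E_\theta\big(\langle Z-\theta\rangle\,|u(Z)-\bar u(\theta)|\,M(Z)\big)\le C\,\mathrm E_\theta\big(\|\nabla u(Z)\|\,M(Z)\big).$$

**Proof.** Put $\xi=z-\theta$, $f=|u-\bar u(\theta)|$ and $w=M\phi_\theta$. The field $\xi/\langle\xi\rangle$ has norm at most 1 and divergence at most $p$, and $\|\xi\|^2/\langle\xi\rangle\ge\langle\xi\rangle-2$. Since the divergence of $fw\xi/\langle\xi\rangle$ integrates to zero,

$$\int(\langle\xi\rangle-c_0)fw\le\int\|\nabla u\|w .$$

Outside $B(\theta,r)$ we have $c_0\le\frac12\langle\xi\rangle$, so

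$$\frac12\int\langle\xi\rangle fw\le\int\|\nabla u\|w+c_0\int_{B(\theta,r)}fw .$$

On this ball, $\sup w/\inf w\le e^{2\ell r+r^2/2}$. The ordinary $L^1$ Poincaré inequality for a ball therefore bounds the last integral by $C\int\|\nabla u\|w$. ∎

**Lemma 4.** *There is a constant $C$, independent of $u$, such that*

$$\int\bar u(\theta)D_\theta(g)\,\pi(d\theta)\le C\int\|\nabla u\|\,\langle a\rangle Mm\,dz .$$

**Proof.** For each $z$ we have $\int(\delta(z)-\theta)\phi_\theta(z)\,\pi(d\theta)=0$. As $u$ and $\bar u$ have compact support, Fubini's theorem allows us to write the left side as

$$\iint\big(\bar u(\theta)-u(z)\big)\,g(z)^{\mathsf T}(\delta(z)-\theta)\,\phi_\theta(z)\,dz\,\pi(d\theta).$$

Now $\|\delta(z)-\theta\|\le\|a(\theta)\|+(K+1)\|z-\theta\|$. By Lemma 3, the double integral is at most

$$C\int\|\nabla u(z)\|\,M(z)m(z)\,\mathrm E\big(\langle a(\theta)\rangle\mid z\big)\,dz .$$

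The posterior covariance is bounded, so $\mathrm E(\|\theta-z\|\mid z)\le\|a(z)\|+C$. Since $a$ is Lipschitz, this gives $\mathrm E(\langle a(\theta)\rangle\mid z)\le C\langle a(z)\rangle$. ∎

To remove the factor $\langle a\rangle$, we move the cut in the direction in which $m$ decreases. The map $T(x)=x-a(x)/(2K)$ is a diffeomorphism of $\mathbb R^p$, and its Jacobian is symmetric with eigenvalues in $[\frac12,\frac32]$. Moreover,

$$\|a(Tx)\|\le\tfrac32\|a(x)\|,\qquad M(Tx)\le M(x)\,e^{\ell\|a(x)\|/(2K)},\qquad m(Tx)\le m(x)\,e^{-3\|a(x)\|^2/(8K)},$$

the last by Taylor's theorem. Hence $(\langle a\rangle Mm)(Tx)\le C\,(Mm)(x)$.

Let $v$ be any function allowed in the definition of the cut, and put $u=v\circ T^{-1}$. Lemma 4 and a change of variables give

$$\int\bar u(\theta)D_\theta(g)\,\pi(d\theta)\le C\int\|\nabla v\|\,Mm\,dx. \tag{6}$$

Fix a bounded set $\Theta_0$ with $\pi(\Theta_0)>0$. Take $r$ so large that, for all $\theta\in\Theta_0$, the ball $B(\theta,r)$ contains the image of the unit ball under $T$. Then $\bar u\ge0$ everywhere, and on $\Theta_0$ it exceeds a positive constant independent of $v$. The left side of (6) is thus bounded away from zero. So $\operatorname{cut}(Mm)>0$, and Theorem 1 is proved.

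### 2.4. Proof of the second criterion

**Proof of sufficiency.** We send a unit flow to infinity along the curve and divide it by $m$. The first step is to widen the curve to a tube.

Because $h+\frac14\|z\|^2$ is convex,

$$h(x)\ge h(z)+\nabla h(z)^{\mathsf T}(x-z)-\tfrac14\|x-z\|^2 .$$

Put $q(t)=\nabla h(z(t))$ and $z^*(t)=z(t)+q(t)/\max(1,\|q(t)\|)$. If $\|x-z^*(t)\|\le1$, then $\|x-z(t)\|\le2$ and $q(t)^{\mathsf T}(x-z(t))\ge-1$, so $h(x)\ge h(z(t))-2$. Let $\mathcal T$ be the set of points within distance 1 of the curve $z^*$. By (1),

$$h(x)/\langle x\rangle\to\infty\quad\text{as }\|x\|\to\infty\text{ in }\mathcal T. \tag{7}$$

Take a cubic lattice whose cubes have diameter $\frac12$. The edges of the closed cubes that meet $z^*$ form an infinite, connected, locally finite graph. This graph contains an infinite self-avoiding path, which we write as $x(s)$, $s\ge0$, in terms of arc length. Let $\rho$ be a smooth probability density supported in $B(0,\frac12)$, and put

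$$F(z)=\int_0^\infty\rho(z-x(s))\,x'(s)\,ds,\qquad g=F/m .$$

A self-avoiding lattice path spends bounded time in any unit ball. So $F$ is smooth and bounded, it vanishes outside $\mathcal T$, and $\operatorname{div}F=\rho(z-x(0))$.

On $\mathcal T$ we have $\|g\|^2\phi_\theta\le Ce^{-2h(z)+\theta^{\mathsf T}z}$, so by (7) the function $1+\|g\|$ is an envelope. Finally,

$$\operatorname{div}(g\phi_\theta)=\rho(z-x(0))\,\phi_\theta/m-g^{\mathsf T}(\delta-\theta)\,\phi_\theta .$$

The field $g\phi_\theta$ and both terms on the right are integrable, so the right side integrates to zero. Hence $D_\theta(g)>0$ for all $\theta$, and Lemma 1 applies.

**Proof of necessity.** Let $g$ satisfy (2) for some envelope. We turn $g$ into a flow between small cells of the parameter space, and follow that flow to infinity. The kernel used is that of the Markov chain of Eaton (1992).

We first record two bounds. Since $\mathrm E_\theta\|g\|^2<\infty$ for all $\theta$, the function $\|g\|^2e^{t\|z\|}\phi_0$ is integrable for all $t$. By the Cauchy–Schwarz inequality,

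$$\int\|g(z)\|\,e^{t\langle z\rangle-\|z\|^2/4}\,dz<\infty\quad\text{for all }t. \tag{8}$$

Next, $\log\mathrm E(e^{v^{\mathsf T}\theta}\mid z)=\int_0^1v^{\mathsf T}\delta(z+sv)\,ds$. By the growth condition, this is at most 1 when $\|v\|\le e^{-2C\langle z\rangle}$. Taking $v$ along the coordinate axes, we obtain, with $N=2p+2$ and a new constant,

$$\mathrm E\big(\langle\theta\rangle^N\mid z\big)\le e^{C\langle z\rangle}. \tag{9}$$

Subdivide the unit lattice cubes to partition $\mathbb R^p$ into cells $A_i$, with points $\theta_i\in A_i$ and diameters at most $1/\langle\theta_i\rangle$. This can be done with $O(t^{2p})$ cells meeting $B(0,t)$, so that $\sum_i\langle\theta_i\rangle^{1-N}<\infty$. Discard the cells with $\pi(A_i)=0$. For $\theta\in A_i$ we have

$$\tfrac12\le\langle\theta\rangle/\langle\theta_i\rangle\le2,\qquad e^{-\langle z\rangle}\le\phi_\theta(z)/\phi_{\theta_i}(z)\le e^{\langle z\rangle}.$$

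Define

$$h_i(z)=\log\big(\pi(A_i)\langle\theta_i\rangle^N\phi_{\theta_i}(z)\big)+\tfrac14\|z\|^2,\qquad n_i(z)=\int_{A_i}\langle\theta\rangle\phi_\theta(z)\,\pi(d\theta).$$

The comparisons above and (9) give a constant $C_1$, independent of $i$, such that

$$h_i\le h+C_1\langle z\rangle,\qquad \sum_jn_j\le e^{C_1\langle z\rangle}m,\qquad n_i\le2\langle\theta_i\rangle^{1-N}e^{h_i+\langle z\rangle-\|z\|^2/4}. \tag{10}$$

The flow from cell $i$ to cell $j$ is

$$J_{ij}=\int_{A_i}\int_{A_j}\int g(z)^{\mathsf T}(\theta'-\theta)\,\frac{\phi_\theta(z)\phi_{\theta'}(z)}{m(z)}\,dz\,\pi(d\theta')\,\pi(d\theta).$$

Since $\|\theta'-\theta\|\le\langle\theta\rangle\langle\theta'\rangle$, the same integral with absolute values inside is at most $\int\|g\|n_in_j/m$. For fixed $i$ the function $h_i$ is bounded above, so (8) and (10) show that these bounds are summable over $j$. Fubini's theorem now gives

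$$J_{ij}=-J_{ji},\qquad S_i:=\sum_jJ_{ij}=\int_{A_i}D_\theta(g)\,\pi(d\theta)>0. \tag{11}$$

For $L=1,2,\dots$, put $U_i(L)=\{z:h_i(z)>L\langle z\rangle\}$. These sets are open, and they are convex because $h_i$ is concave. Join $i$ and $j$ when $U_i(L)$ meets $U_j(L)$, and call the components of the resulting graph *$L$-clusters*. Each $L$-cluster is a union of $(L+1)$-clusters.

**Lemma 5.** *For each $L$, the sum of $|J_{ij}|$ over pairs $i,j$ in different $L$-clusters is finite.*

**Proof.** For such a pair and any $z$, at least one of $h_i(z)$ and $h_j(z)$ is at most $L\langle z\rangle$. By (10), the sum of $n_in_j/m$ over these pairs is therefore at most

$$2e^{C_1\langle z\rangle}\sum_{i:\ h_i(z)\le L\langle z\rangle}n_i(z)\ \le\ Ce^{(L+C_1+1)\langle z\rangle-\|z\|^2/4}.$$

Multiply by $\|g\|$ and apply (8). ∎

**Lemma 6.** *There are sets $I_1\supset I_2\supset\cdots$ such that each $I_L$ is an $L$-cluster with at least two members.*

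**Proof.** If $I$ is a union of $L$-clusters for some $L$, put

$$Q(I)=\sum_{i\in I}S_i-\sum_{i\in I,\ j\notin I}J_{ij}\ \in(-\infty,\infty].$$

This is well defined by Lemma 5. It equals the sum of $Q$ over the $L$-clusters contained in $I$, because the flows between those clusters are absolutely summable and cancel in pairs. Hence, if $Q(I)>0$, some $L$-cluster inside $I$ also has $Q>0$.

By (11), the set of all cells has $Q>0$. We can therefore choose $I_1,I_2,\dots$ in turn with $Q(I_L)>0$. None of them is a singleton, because $Q(\{i\})=J_{ii}=0$. ∎

By Lemma 6, the sets $W_L=\bigcup_{i\in I_L}U_i(L)$ are non-empty, open, connected and decreasing in $L$. By (10), $h>(L-C_1)\langle z\rangle$ on $W_L$. Choose a point in each $W_L$, and join the $L$th point to the next by a curve inside $W_L$. The concatenation of these curves satisfies (1), which proves Theorem 2.

### 2.5. The side conditions are needed

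Let $p=1$, and let $(c,b,\tau)$ be either $(3,\,2.1,\,0)$ or $(4,\,3,\,1)$. Take $\theta_1$ sufficiently large, and put $\theta_{k+1}=e^{b\theta_k^2}$ and $z_k=c\theta_k$. Consider the prior on $\{\theta_k\}$ for which

$$m(z)=\phi_0(z)\sum_kw_ke^{\theta_kz},\qquad w_1=1,\quad w_{k+1}=w_ke^{-(\theta_{k+1}-\theta_k)z_k}.$$

The posterior odds of $\theta_{k+1}$ against $\theta_k$ are $e^{(\theta_{k+1}-\theta_k)(z-z_k)}$. Consequently $\delta>\theta_1$ everywhere, and

$$\delta(z)\le\theta_k+1\ \text{ for }z\le z_k-1,\qquad \delta(z)\ge\theta_{k+1}-1\ \text{ for }z\ge z_k+1,\qquad m(z_k)\le3\phi_0(z_k)e^{z_k^2/c}.$$

The first bound gives $\delta(z)\le C+e^{b\langle z\rangle^2/c^2}$, so the risk is finite because $b<c^2/4$. Also $m\le C\phi_0$ on $(-\infty,0]$. When $c=3$ we have $m(z_k)\to0$, so $\operatorname{cut}(m)=0$. When $c=4$ the values $h(z_k)$ are bounded above, so no curve satisfies (1).

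Nevertheless, $g=\delta^\tau$ has $D_\theta(g)>0$ for all $\theta$. This is clear for $\theta\le\theta_1$. Otherwise choose $k$ with $0.99\,\theta_k\le\theta<0.99\,\theta_{k+1}$, and put $P=\Pr_\theta(Z\ge z_k+1)$. Then

$$D_\theta(g)\ge P\,\theta_{k+1}^{1+\tau}/200-(1-P)\,\theta^{1+\tau}.$$

If $\theta\ge\theta_k^2$, then $P>0.999$ and the right side is positive. If $\theta<\theta_k^2$, the subtracted term is at most $\theta_k^4$, while $P\ge e^{-(c-0.98)^2\theta_k^2/2}$. The right side is again positive, because $(1+\tau)b>\frac12(c-0.98)^2$.

Thus the first estimator is improvable with $M=1$ although its cut is zero, and the second is improvable although (1) fails.

## References

BROWN, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

BUEHLER, R.J. (1959). Some validity criteria for statistical inferences. *Ann. Math. Statist.* **30**, 845–863.

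EATON, M.L. (1992). A statistical diptych: admissible inferences – recurrence of symmetric Markov chains. *Ann. Statist.* **20**, 1147–1179.

HOERL, A.E. & KENNARD, R.W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* **12**, 55–67.

HUANG, F. (2003). A prediction error property of the lasso estimator and its generalization. *Aust. N. Z. J. Stat.* **45**, 217–228.

PIERCE, D.A. (1973). On some difficulties in a frequency theory of inference. *Ann. Statist.* **1**, 241–250.

ROBINSON, G.K. (1979). Conditional properties of statistical procedures. *Ann. Statist.* **7**, 742–755.

ROSSET, S. & ZHU, J. (2004). Corrected proof of the result of 'A prediction error property of the Lasso estimator and its generalization' by Huang (2003). *Aust. N. Z. J. Stat.* **46**, 505–510.

SACKS, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* **34**, 751–768.

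STEIN, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* **26**, 518–522.

STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197–206.

STRANG, G. (1983). Maximal flow through a domain. *Math. Programming* **26**, 123–143.

TIBSHIRANI, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267–288.
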